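\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amsthm,enumerate}
\usepackage[textwidth=5.6in,textheight=8.0625in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{condition}[theorem]{Condition}
\numberwithin{equation}{section}
\def\bS{\mathbf{S}}
\def\E{\mathbb{E}}
\def\PR{\mathbb{P}}
\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\N{\mathbb{N}}
\def\X{\mathbb{X}}
\def\A{\mathbb{A}}

\title{Inventory Models with I.I.D. Demand, Convex Holding/Backordering Costs, and Subadditive Ordering Costs: One Policy within a Factor $e$ of Optimal for all Horizons and all Discount Factors up to One}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
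\textit{This paper studies periodic-review single-commodity inventory models with backorders, i.i.d.\ demand, and convex holding/backordering costs, when the discount factor and the horizon length are unknown. The ordering cost is nondecreasing, lower semi-continuous, and positive for positive orders. If it is subadditive, then one randomized policy costs at most $e$ times the optimum simultaneously for all finite horizons with discount factors in $[0,1]$ and for the infinite horizon with discount factors in $[0,1).$ A nonrandomized policy achieves the factor $4.$ Neither constant can be improved, even for concave ordering costs and infinite-horizon problems alone. The proof rests on a structural property: stock that is optimal to order for one horizon and discount factor, once paid for, does not increase the optimal cost for any other. An ordering cost admits a finite factor, valid for all demands and holding/backordering costs, if and only if it is subadditive up to a multiplicative constant. For fixed-plus-linear ordering costs and deterministic demand, the best factor for randomized policies is exactly $2.$ For these costs and random demand, it lies between $2$ and $e,$ and its exact value is left open.}
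\end{abstract}

\section{Introduction}\label{sec:intro}

An optimal inventory policy is computed for a given discount factor and a given horizon length. Both are hard to know, because they depend on the cost of capital and on the remaining life of the product. This paper investigates whether one policy can be good for all their values at once, and how good it can be.

For fixed-plus-linear ordering costs, the optimality of $(s,S)$ policies goes back to Scarf~\cite{Scarf}, Iglehart~\cite{Igl}, and Veinott and Wagner~\cite{VW}; see Feinberg and Lewis~\cite{FLew} for general demand distributions. Feinberg and Liang~\cite{FL} showed that even the form of an optimal policy depends on the discount factor and the horizon. If backorders are cheap relative to the unit price, then it is optimal never to order when the discount factor is below a critical value or the horizon is short, while $(s,S)$ rules appear otherwise. Subadditive ordering costs were studied by Lippman~\cite{Lip}, and concave ones by Porteus~\cite{Por} and Benjaafar et al.~\cite{BCY}. Models with obsolescence, starting with Pierskalla~\cite{Pie}, assume that the distribution of the horizon is known. Constant-factor guarantees, such as those in Levi and Shi~\cite{LS}, John et al.~\cite{JSP}, and Hu~\cite{Hu}, are stated for a given criterion.

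Unknown horizons are a classic subject in the theory of online algorithms; see Karlin et al.~\cite{KMMO} on rent-or-buy problems, Azar et al.~\cite{ABF} on capital investment, and Lotker et al.~\cite{LPR} on problems with several leasing options. The standard method is to solve a sequence of problems whose optimal costs grow geometrically. It yields the constants $4$ and $e,$ which are optimal for the online bidding problem; see Chrobak et al.~\cite{CKNY}. We use this method and these lower bounds. Van den Heuvel and Wagelmans~\cite{HW} analyze lot-sizing heuristics that do not know future demands, and Balseiro et al.~\cite{BKK} show that horizon uncertainty rules out constant factors in resource allocation.

In rent-or-buy and bidding problems an unneeded purchase does no further harm. Inventory is different. It cannot be discarded, and stock ordered for a short horizon continues to incur holding costs after this horizon has passed. Example~\ref{ex:noniid} shows that, for this reason, no constant factor is possible if demands are independent but not identically distributed.

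This paper proves that, for i.i.d.\ demand, convex holding/backordering costs, and subadditive ordering costs, leftovers from optimal orders do no harm (Theorem~\ref{thm:harmless}). The proof does not use the form of optimal policies. As a result, one policy is within the factor $e$ of optimal for all horizons and all discount factors not exceeding $1,$ and also for all nonincreasing discount sequences (Theorem~\ref{thm:main}). Without randomization the factor is $4.$ Both constants are exact for this class of models (Theorem~\ref{thm:sharp}), and approximate subadditivity is necessary and sufficient for a finite factor (Corollary~\ref{cor:kappa}). For the fixed-plus-linear costs considered in~\cite{FL}, the policy is a mixture of $(s_t,S_t)$ policies. For these costs we also show that the best factor is at least $2,$ and that it equals $2$ if demand is deterministic (Theorem~\ref{thm:two}). We do not determine it for random demand.

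Section~\ref{sec:model} defines the model. Section~\ref{sec:finite} collects facts about a given finite horizon. Section~\ref{sec:universal} presents the main results. Section~\ref{sec:fixed} deals with fixed-plus-linear ordering costs.

\section{Model definition}\label{sec:model}

Let $\R_+:=[0,+\infty)$ and $\N_0:=\{0,1,\ldots\}.$ We write $y^+:=\max\{y,0\},$ $y^-:=(-y)^+,$ and $y\wedge z:=\min\{y,z\}.$ The sets $\X$ of inventory levels and $\A$ of order sizes are either $\R$ and $\R_+,$ or $\Z$ and $\N_0.$ A model has three ingredients.
\begin{enumerate}
\item The ordering cost $C:\A\to\R_+$ is nondecreasing and lower semi-continuous, $C(0)=0,$ and $C(a)>0$ for $a>0.$
\item The holding/backordering cost $h:\X\to\R_+$ is convex, and $h(y)\to\infty$ as $|y|\to\infty.$
\item The demands $D,D_1,D_2,\ldots$ are i.i.d.\ with values in $\A,$ $\PR(D>0)>0,$ and $L(y):=\E[h(y-D)]$ is finite for all $y\in\X.$
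\end{enumerate}
These assumptions imply that $\E[D]<\infty,$ that $L(y)\to\infty$ as $|y|\to\infty,$ and that
\begin{equation}\label{eq:convex}
L(y+\delta)-L(y)\ \text{ is nondecreasing in } y \text{ for each }\delta\in\A.
\end{equation}

\begin{condition}\label{cond:sub}
$C(a+b)\le C(a)+C(b)$ for all $a,b\in\A.$
\end{condition}

This condition holds for concave costs, for truckload costs $K\lceil a/Q\rceil,$ and for the fixed-plus-linear costs
\begin{equation}\label{eq:affine}
C(a)=KI_{\{a>0\}}+\bar ca,\qquad K>0,\ \bar c>0.
\end{equation}

At epoch $t=0,1,\ldots$ the inventory level is $x_t,$ the amount $a_t\in\A$ is ordered, the cost $C(a_t)+L(x_t+a_t)$ is incurred, and $x_{t+1}=x_t+a_t-D_{t+1}.$ Let $\bS_0:=0$ and $\bS_t:=D_1+\dots+D_t.$ A \emph{policy} specifies each $a_t$ as a Borel function of $x_0,D_1,\ldots,D_t$ and of a random seed independent of the demands. It is \emph{nonrandomized} if it does not use the seed.

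A \emph{discount sequence} is a sequence $1=w_0\ge w_1\ge\dots$ with $w_t\to0.$ Define
\[
v^\pi_w(x):=\E^\pi_x\sum_{t=0}^\infty w_t\,[C(a_t)+L(x_t+a_t)],\qquad v_w(x):=\inf_\pi v^\pi_w(x).
\]
The $N$-horizon problem with a discount factor $\alpha\in[0,1]$ corresponds to $w_t=\alpha^tI_{\{t<N\}}.$ For $\alpha=1$ we write $V^\pi_N$ and $V_N$ instead of $v^\pi_w$ and $v_w,$ and we set $V_0:=0.$ For the infinite-horizon problem, in which $w_t=\alpha^t$ and $\alpha\in[0,1),$ we write $v^\pi_\alpha$ and $v_\alpha.$

Each discount sequence defines a random horizon $T\ge1,$ independent of the demands and seeds, with $\PR(T>t)=w_t.$ Then $v_w^\pi(x)=\E[V^\pi_T(x)]\ge\E[V_T(x)].$

\begin{definition}\label{def:universal}
A policy $\pi$ is called $\rho$-universal at $x\in\X,$ if $V^\pi_N(x)\le\rho V_N(x)$ for all $N=1,2,\ldots\ .$
\end{definition}

For such a policy,
\begin{equation}\label{eq:allw}
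v^\pi_w(x)\le\rho\,\E[V_T(x)]\le\rho\, v_w(x)\qquad\text{for every discount sequence } w.
\end{equation}
So it is within the factor $\rho$ of optimal for all the criteria defined above. The first inequality says more, because $\E[V_T(x)]$ is the cost of a decision-maker who learns the random horizon in advance.

\section{Optimal policies for a given horizon}\label{sec:finite}

The following two facts are known. The first one is a special case of a general theorem on Markov decision processes with weakly continuous transition probabilities.

\begin{theorem}[Feinberg et al.~{\cite[Theorem 2]{FKZ}}; see also~\cite{FLew}]\label{thm:dp}
The functions $V_N$ are lower semi-continuous, and
\[
V_N(x)=\min_{a\in\A}\{C(a)+L(x+a)+\E[V_{N-1}(x+a-D)]\},\qquad N=1,2,\ldots\ .
\]
The minimum is attained at $a=\varphi_N(x)$ for a Borel function $\varphi_N,$ and the policy $a_t=\varphi_{N-t}(x_t)$ is optimal for the undiscounted $N$-horizon problem.
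\end{theorem}

\begin{theorem}[Feinberg and Liang~{\cite[Theorem 4.2]{FL}} for $\alpha=1$]\label{thm:FL}
If \eqref{eq:affine} holds, then each $\varphi_N$ can be chosen either to be identically zero or to be an $(s,S)$ rule, that is, $\varphi_N(x)=(S-x)I_{\{x<s\}}$ for some $s\le S$ depending on $N.$
\end{theorem}

We also need two elementary consequences of subadditivity.

\begin{lemma}\label{lm:basic}
If Condition~\ref{cond:sub} holds, then for each $x\in\X$:
\begin{enumerate}[(i)]
\item the values $V_N(x)$ are finite, nondecreasing in $N,$ and tend to $+\infty;$
\item $\E[V_M(x-\bS_n)]\le V_{n+M}(x)$ for all $n\ge0$ and $M\ge1.$
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The policy $a_0=0,$ $a_t=D_t$ costs at most $L(x)+\E[C(D)]$ per period, and $C(D)\le(D+1)C(1).$ Monotonicity holds because costs are nonnegative. The set $\{y:L(y)\le1\}$ lies in an interval of some length $l.$ Choose $k$ with $\PR(\bS_k>l+1)>0.$ If $\bS_{t+k}-\bS_t>l+1,$ then at the epochs $t,\ldots,t+k$ either the cost $L$ exceeds $1$ at least once, or at least one unit is ordered in total. Hence
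\[
V_N(x)\ge\lfloor N/(k+1)\rfloor\,\PR(\bS_k>l+1)\,(1\wedge C(1)).
\]

(ii) Adding $a$ to the first order of an optimal policy for the state $y+a$ shows that $V_M(y)\le C(a)+V_M(y+a).$ So, along the trajectory of an optimal $(n+M)$-horizon policy,
\[
V_M(x-\bS_n)\le C\Big(\sum_{t<n}a_t\Big)+V_M(x_n)\le\sum_{t<n}C(a_t)+V_M(x_n).
\]
The expectation of the right-hand side does not exceed $V_{n+M}(x).$
\end{proof}

\section{Universal policies}\label{sec:universal}

This section constructs universal policies and shows that their guarantees are the best possible. Let Condition~\ref{cond:sub} hold, $r>1,$ and $u\in[0,1).$ For the initial state $x$ and a budget $b>0,$ let
\[
n(b):=\max\{N\in\N_0:V_N(x)\le b\}
\]
be the longest horizon that this budget covers. By Lemma~\ref{lm:basic}(i), the set consisting of $0$ and the numbers $n(r^{j+u}),$ $j\in\Z,$ can be listed as $0=\tau_0<\tau_1<\dots\ .$ Define the policy $\pi^{r,u}$ by
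\begin{equation}\label{eq:policy}
a_t=\varphi_{\tau_{i+1}-t}(x_t),\qquad \tau_i\le t<\tau_{i+1}.
\end{equation}
In other words, this policy always acts as if the process ended at the next epoch $\tau_i.$

\begin{theorem}\label{thm:main}
If Condition~\ref{cond:sub} holds, then for every $x\in\X$:
\begin{enumerate}[(i)]
\item the policy $\pi^{e,U},$ where the seed $U$ is uniform on $[0,1),$ is $e$-universal at $x;$
\item the nonrandomized policy $\pi^{2,0}$ is $4$-universal at $x.$
\end{enumerate}
In particular, these policies satisfy \eqref{eq:allw} with $\rho=e$ and $\rho=4$ respectively.
\end{theorem}

\begin{remark}
Let \eqref{eq:affine} hold, and let the rules $\varphi_N$ be chosen as in Theorem~\ref{thm:FL}. Then, for given $x$ and $u,$ the policy \eqref{eq:policy} is an $(s_t,S_t)$ policy, where $s_t=-\infty$ means that no order is placed at epoch $t.$
\end{remark}

The next theorem shows that both constants are exact, even if only infinite-horizon discounted problems are considered.

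\begin{theorem}\label{thm:sharp}
Consider models with $\X=\Z,$ $D\equiv1,$ a concave piecewise linear ordering cost, and linear holding and backordering costs.
\begin{enumerate}[(i)]
\item For each $\rho<e$ there is such a model in which every policy $\pi$ satisfies $v^\pi_\alpha(0)>\rho v_\alpha(0)$ for some $\alpha\in(0,1).$
\item For each $\rho<4$ there is such a model in which the same holds for every nonrandomized policy.
\end{enumerate}
\end{theorem}

Now let $C$ be an ordering cost that may violate Condition~\ref{cond:sub}. Let $\rho(C)$ be the infimum of all $\rho$ such that, for all $h,$ $D,$ and $x,$ some policy is $\rho$-universal at $x.$ Define
\[
\kappa(C):=\sup\Big\{\frac{C(z_1+\dots+z_k)}{C(z_1)+\dots+C(z_k)}:\ k\ge1,\ z_1,\ldots,z_k\in\A\setminus\{0\}\Big\}\in[1,+\infty].
\]

\begin{corollary}\label{cor:kappa}
$\kappa(C)\le\rho(C)\le e\,\kappa(C).$ In particular, $\rho(C)$ is finite if and only if $\kappa(C)$ is finite.
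\end{corollary}

Table~\ref{tab:1} summarizes these results together with those of Section~\ref{sec:fixed}.

\begin{table}[ht]
\centering
\caption{The best factor that randomized policies guarantee in a class of models.}\label{tab:1}
\begin{tabular}{|l|l|l|}
\hline
Ordering cost & Demand & Best factor\\
\hline
subadditive, or concave & i.i.d. & $e$\\
fixed-plus-linear & deterministic & $2$\\
fixed-plus-linear & i.i.d. & between $2$ and $e$\\
a given function $C$ & i.i.d. & between $\kappa(C)$ and $e\,\kappa(C)$\\
\hline
\end{tabular}
\end{table}

Theorem~\ref{thm:main} is based on the following structural property, which links optimal decisions for different discount factors and horizons.

\begin{theorem}\label{thm:harmless}
Let Condition~\ref{cond:sub} hold. Suppose that $v^{\pi^*}_w(x)=v_w(x)<\infty$ for some discount sequence $w$ and some policy $\pi^*$ that orders the amount $z$ at epoch $0.$ Then
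\[
v_{w'}(x+z-d)\le v_{w'}(x-d)
\]
for every $d\in\A$ and every discount sequence $w'.$
\end{theorem}

The next two examples show that Theorem~\ref{thm:main} extends neither to arbitrary independent demands nor to discount factors greater than $1.$

\begin{example}\label{ex:noniid}
Let $\X=\Z,$ $x=0,$ $C(a)=I_{\{a>0\}},$ and $h(y)=y^++Ry^-$ for a natural number $R.$ Let $D_1$ equal $0$ or $1$ with equal probabilities, and let all later demands be zero. Ordering one unit at once gives $V_1(0)\le3/2.$ Ordering only after a backorder occurs gives $V_{R^2}(0)\le(R+1)/2.$ If a policy $\pi$ orders at epoch $0$ with probability $q,$ then $V^\pi_1(0)\ge(1-q)R/2$ and $V^\pi_{R^2}(0)\ge qR^2/2.$ So no policy is $\rho$-universal at $0$ for $\rho<R/6.$
\end{example}

\begin{example}\label{ex:large}
Fix $\alpha>1$ and $\rho\ge1.$ Let $\X=\Z,$ $x=0,$ $D\equiv1,$ $C(a)=I_{\{a>0\}}+a,$ and $h(y)=\eta y^++y^-/\eta.$ Choose $n\ge1+\rho\sum_{t\ge0}(t+3)\alpha^{-t}.$ If $\eta>0$ is small, then for each $N\le n$ a single order of size $N$ has $N$-horizon $\alpha$-discounted cost at most $N+2.$ A policy within the factor $\rho$ of optimal for all these horizons satisfies $\E[a_t]\le\rho(t+3)\alpha^{-t}$ for $t<n.$ Its expected backlog after $n$ periods is then at least $1.$ This costs at least $1/\eta,$ which exceeds $\rho(n+2)$ for small $\eta.$ So no such policy exists.
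\end{example}

The proofs require three auxiliary statements. For the first one, fix $x,$ $z,$ $w,$ and $\pi^*$ as in Theorem~\ref{thm:harmless}. We compare the order $z$ with ways of acquiring a part of it gradually. A \emph{plan} is a pair $(Q,\sigma),$ where
\[
0=Q_{-1}\le Q_0\le Q_1\le\dots\le z
\]
are $\A$-valued random variables, $\sigma$ is a bounded $\N_0$-valued random variable, and $Q_t$ and $I_{\{\sigma>t\}}$ are Borel functions of $D_1,\ldots,D_t$ and a seed. Set
\begin{equation}\label{eq:Delta}
\Delta_t:=L(x+z-\bS_t)-L(x+Q_t-\bS_t)-C(Q_t-Q_{t-1}).
\end{equation}
This is the amount saved at epoch $t$ by following the plan instead of receiving $z$ units for free at epoch $0.$ By \eqref{eq:convex}, $\Delta_t\le L(x+z).$ So the expectations below are well defined, possibly equal to $-\infty.$

Postponing a part of an order is a classic way to bound order-up-to levels; cf.\ Veinott and Wagner~\cite{VW}. It gives information only up to the horizon $T$ for which the order is optimal. The point of the following lemma is that this information can be renewed indefinitely without loss.

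\begin{lemma}\label{lm:plan}
Under the assumptions of Theorem~\ref{thm:harmless}, $\E\sum_{t<\sigma}\Delta_t\le0$ for every plan.
\end{lemma}

\begin{proof}
Let $T$ be the random horizon defined by $w.$ We first show that
\begin{equation}\label{eq:head}
\E\sum_{t<\sigma\wedge T}\Delta_t\le-C(z)\PR(\sigma\ge T).
\end{equation}
Let $a^*_t$ be the orders under $\pi^*,$ and let $y^*_t$ be the inventory levels after ordering. Then $a^*_0=z$ and $y^*_t\ge x+z-\bS_t.$ Consider the policy $\pi$ whose level after ordering is $y^*_t-(z-Q_t)$ for $t<\sigma$ and $y^*_t$ for $t\ge\sigma.$ If $\sigma=0,$ it coincides with $\pi^*.$ If $\sigma>0,$ it orders
\[
Q_0\ \text{ at } t=0,\qquad a^*_t+Q_t-Q_{t-1}\ \text{ for } 0<t<\sigma,\qquad a^*_\sigma+z-Q_{\sigma-1}\ \text{ at } t=\sigma,
\]
and $a^*_t$ afterwards.

Let $\Gamma_t$ be the cost of $\pi^*$ at epoch $t$ minus the cost of $\pi$ at this epoch. If $\sigma>0,$ then $\Gamma_0=\Delta_0+C(z).$ Subadditivity and \eqref{eq:convex} give $\Gamma_t\ge\Delta_t$ for $0<t<\sigma.$ Subadditivity and monotonicity of $C$ give $\Gamma_\sigma\ge-C(z).$ Finally, $\Gamma_t=0$ for $t>\sigma.$ Since $T\ge1,$ in all cases
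\[
\sum_{t<T}\Gamma_t\ge\sum_{t<\sigma\wedge T}\Delta_t+C(z)I_{\{\sigma\ge T\}}.
\]
The expectation of the left-hand side equals $v_w(x)-v^\pi_w(x)\le0.$ This proves \eqref{eq:head}.

Now we use induction on an integer $k$ such that $\sigma\le k.$ The case $k=0$ is trivial. Let $k\ge1.$ Condition on the event $\{T=n\},$ on the seed, and on $D_1,\ldots,D_n,$ and suppose that $\sigma>n.$ Then $Q'_{-1}:=0,$ $Q'_t:=Q_{n+t}$ for $t\ge0,$ and $\sigma':=\sigma-n\le k-1$ form a plan with respect to the demands $D_{n+1},D_{n+2},\ldots,$ which have the same law as the original ones. Let $\Delta'_t$ be the quantities \eqref{eq:Delta} for this plan and these demands. Since $\bS_n\ge0,$ property \eqref{eq:convex} yields
\[
\Delta_n\le\Delta'_0+C(Q_n)\le\Delta'_0+C(z),\qquad \Delta_{n+t}\le\Delta'_t\quad\text{for }t\ge1.
\]
By the induction assumption, the conditional expectation of $\sum_{n\le t<\sigma}\Delta_t$ is at most $C(z).$ Therefore,
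\[
\E\sum_{T\le t<\sigma}\Delta_t\le C(z)\PR(\sigma>T).
\]
Adding this inequality to \eqref{eq:head} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:harmless}]
Let $\pi$ be a policy for the initial state $x-d,$ and let $Y_t:=a_0+\dots+a_t$ be its cumulative orders. Let $\pi'$ be the policy for the initial state $x+z-d$ with the cumulative orders $(Y_t-z)^+.$ Fix $N,$ and consider the plan
\[
Q_t:=Y_t\wedge z,\qquad\sigma:=N\wedge\inf\{t:Y_t>z\}.
\]
For $t<\sigma$ the policy $\pi'$ does not order, and its cost exceeds the cost of $\pi$ by
\[
L(x+z-d-\bS_t)-L(x+Q_t-d-\bS_t)-C(Q_t-Q_{t-1}).
\]
This is at most $\Delta_t$ by \eqref{eq:convex}. For $\sigma\le t<N$ the two policies have the same level after ordering, and $\pi'$ orders no more than $\pi.$ By Lemma~\ref{lm:plan}, $V^{\pi'}_N(x+z-d)\le V^\pi_N(x-d).$ Since $\pi'$ does not depend on $N,$ averaging over $N$ gives $v^{\pi'}_{w'}(x+z-d)\le v^\pi_{w'}(x-d).$ It remains to take the infimum over $\pi.$
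\end{proof}

\begin{lemma}\label{lm:block}
Let Condition~\ref{cond:sub} hold. The expected total cost of the policy $\pi^{r,u}$ at the epochs $\tau_i,\ldots,\tau_{i+1}-1$ does not exceed $V_{\tau_{i+1}}(x).$
\end{lemma}

\begin{proof}
Let $n:=\tau_i$ and $M:=\tau_{i+1}-\tau_i.$ The cost in question equals $\E[V_M(x_n)].$ Fix a trajectory, and set $d_t:=\bS_n-\bS_t\ge0$ for $t\le n.$ Each order $a_t$ is an optimal first order at the state $x_t$ for some finite horizon. So Theorem~\ref{thm:harmless} gives
\[
V_M(x_{t+1}-d_{t+1})=V_M(x_t+a_t-d_t)\le V_M(x_t-d_t),\qquad t<n.
\]
Thus $V_M(x_n)\le V_M(x-\bS_n)$ on every trajectory, and Lemma~\ref{lm:basic}(ii) applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $N,$ and let $J$ be an integer with $r^{J+u}\ge V_N(x).$ Then $n(r^{J+u})\ge N.$ Hence, if $\tau_i<N,$ then $\tau_{i+1}=n(r^{j+u})$ for some $j\le J,$ and different $i$ correspond to different $j.$ By Lemma~\ref{lm:block},
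\[
V_N^{\pi^{r,u}}(x)\le\sum_{j\le J}r^{j+u}=\frac{r}{r-1}\,r^{J+u}.
\]
If $V_N(x)=0,$ then $J$ is arbitrary, and the left-hand side is $0.$ Otherwise take the smallest $J.$ For $r=2$ and $u=0$ we have $2^J<2V_N(x),$ which proves (ii). For $r=e$ and $u=U,$ the variable $J+U-\ln V_N(x)$ is uniform on $[0,1).$ So $\E[e^{J+U}]=(e-1)V_N(x),$ which proves (i).
\end{proof}

The third auxiliary statement is a version of the known lower bounds for online bidding; see Chrobak et al.~\cite{CKNY}. We include a proof for completeness. Given $\gamma>1$ and $n\in\N_0,$ a \emph{bid sequence} is a sequence of integers $\mathbf i=(i_1,\ldots,i_l)$ with $0\le i_1<\dots<i_l=n.$ For $k=0,\ldots,n,$ let $b(\mathbf i,k):=\gamma^{i_1}+\dots+\gamma^{i_j},$ where $j$ is the first index with $i_j\ge k.$

\begin{lemma}\label{lm:bid}
\begin{enumerate}[(i)]
\item For $1\le\rho<e$ there are $\gamma,$ $n,$ and positive probabilities $q_0,\ldots,q_n$ such that $\sum_kq_kb(\mathbf i,k)>\rho\sum_kq_k\gamma^k$ for all $\mathbf i.$
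\item For $1\le\rho<4$ there are $\gamma$ and $n$ such that each $\mathbf i$ satisfies $b(\mathbf i,k)>\rho\gamma^k$ for some $k.$
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Define the probabilities by $q_k+\dots+q_n=\gamma^{-k},$ and let $i_0:=-1.$ The inequality $e^y\ge ey$ gives
\[
\sum_kq_kb(\mathbf i,k)=\sum_{j=1}^l\gamma^{i_j-i_{j-1}-1}\ge\frac{e(n+1)\ln\gamma}{\gamma},
\]
while $\sum_kq_k\gamma^k=1+n(\gamma-1)/\gamma.$ Take $\gamma$ close to $1$ and then $n$ large.

(ii) Choose $\gamma$ with $\beta:=\rho\gamma<4.$ Suppose that $b(\mathbf i,k)\le\rho\gamma^k$ for all $k.$ Let $\Sigma_0:=0$ and $\Sigma_j:=\gamma^{i_1}+\dots+\gamma^{i_j}.$ The values $k=0$ and $k=i_j+1$ give $\Sigma_1\le\rho$ and $\Sigma_{j+1}\le\beta(\Sigma_j-\Sigma_{j-1})$ for $1\le j<l.$ So the ratios $\theta_j:=\Sigma_{j+1}/\Sigma_j>1$ satisfy $\theta_1\le\beta$ and $\theta_j\le\beta(1-1/\theta_{j-1})\le(\beta/4)\theta_{j-1}.$ Hence $l$ is bounded by a constant depending only on $\beta,$ and $\gamma^n\le\Sigma_l\le4^l.$ This is impossible for large $n.$
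\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
We may assume that $\rho\ge1.$ Take $\gamma$ and $n$ from the corresponding part of Lemma~\ref{lm:bid}. Let $M:=5\gamma^n/q_n$ in case (i), and $M:=5\gamma^n$ in case (ii). For an integer $R>2M$ set
\[
C(a):=\min_{0\le i\le n}\{\gamma^i+aR^{-4i-3}\}\ \text{ for } a>0,\qquad h(y):=R^{-8n-4}y^++Ry^-,
\]
and $\alpha_k:=1-R^{-4k-1},$ $k=0,\ldots,n.$ We regard $i$ as the number of a supplier and assign each order to a supplier attaining the minimum. Ordering $R^{4k+2}$ units every $R^{4k+2}$ periods shows that
\begin{equation}\label{eq:upper}
v_{\alpha_k}(0)\le\frac{\gamma^k+1/R}{1-e^{-R}}+\frac1R,
\end{equation}
and the right-hand side tends to $\gamma^k$ as $R\to\infty.$

Consider a nonrandomized policy $\pi$ with $v^\pi_{\alpha_n}(0)\le M.$ Observe that $\alpha_k^t\ge1-1/R$ for $t<R^{4k}.$ So the undiscounted cost of $\pi$ before epoch $R^{4n}$ is at most $2M<R,$ and there are no backorders before this epoch. During this time the suppliers $i<k$ deliver at most $2MR^{4k-1}<R^{4k}$ units. Therefore, for each $k,$ some supplier $i\ge k$ is used before epoch $R^{4k}.$ The successive record values of the numbers of the suppliers used by $\pi$ form a bid sequence $\mathbf i,$ and
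\begin{equation}\label{eq:lower}
v^\pi_{\alpha_k}(0)\ge(1-1/R)\,b(\mathbf i,k),\qquad k=0,\ldots,n.
\end{equation}

There are finitely many bid sequences. So, for large $R,$ statement (ii) follows from \eqref{eq:upper}, \eqref{eq:lower}, and Lemma~\ref{lm:bid}(ii) if $v^\pi_{\alpha_n}(0)\le M,$ and from \eqref{eq:upper} alone otherwise. In the same way, in case (i) every nonrandomized policy satisfies
\[
\sum_kq_kv^\pi_{\alpha_k}(0)>\rho\sum_kq_kv_{\alpha_k}(0)
\]
for large $R.$ Averaging over the seed extends this inequality to all policies and proves (i).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:kappa}]
For the upper bound, let $\kappa:=\kappa(C)<\infty,$ and define
\[
\underline C(a):=\inf\{C(z_1)+\dots+C(z_k):\ k\ge1,\ z_1+\dots+z_k\ge a\}.
\]
If $\A=\R_+,$ replace $\underline C(a)$ with its left limit for $a>0.$ The resulting function is nondecreasing, subadditive, and lower semi-continuous. Since $C$ is nondecreasing and lower semi-continuous, $C/\kappa\le\underline C\le C.$ So an $e$-universal policy for $\underline C$ is $e\kappa$-universal for $C.$

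For the lower bound, let $\rho>\rho(C).$ Take positive $z_1,\ldots,z_k\in\A$ with the sum $z.$ Let $D\equiv z,$ $x=kz,$ and $h(y)=\eta y^++y^-/\eta.$ Never ordering gives $V_k(x)\le\eta k^2z.$ Ordering $z_1,\ldots,z_k$ at the first $k$ epochs gives $V_{k+1}(x)\le\sum_iC(z_i)+\eta k^2z.$

Consider $\rho$-universal policies as $\eta\downarrow0.$ Their expected ordering costs before epoch $k$ tend to $0,$ and so $a_0+\dots+a_{k-1}\to0$ in probability. Their expected backordering costs at epoch $k$ are bounded, and so $(z-a_0-\dots-a_k)^+\to0$ in probability. Thus $\liminf\E[C(a_k)]\ge C(z),$ which implies $C(z)\le\rho\sum_iC(z_i).$
\end{proof}

\section{Fixed-plus-linear ordering costs}\label{sec:fixed}

The models in Theorem~\ref{thm:sharp} have many suppliers. This section treats the one-supplier cost \eqref{eq:affine} by a different method.

\begin{theorem}\label{thm:two}
Let the ordering cost have the form \eqref{eq:affine}.
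\begin{enumerate}[(i)]
\item If the demand is deterministic, then for each $x\in\X$ some randomized policy is $2$-universal at $x.$
\item For each $\rho<2$ there are a model with deterministic demand and linear holding and backordering costs, and a state $x,$ such that no policy is $\rho$-universal at $x.$
\end{enumerate}
\end{theorem}

Unlike Theorem~\ref{thm:sharp}, statement (ii) uses finite horizons. Both statements are proved by means of one function. Define $\omega:\R_+\to\R$ by
\begin{equation}\label{eq:omega}
\omega(\xi)=\frac1{1+\xi}\quad\text{for }\xi<1,\qquad\quad\omega(\xi)=\frac12\int_{\xi-1}^\xi\omega(y)\,dy\quad\text{for }\xi\ge1.
\end{equation}
Equivalently, on $[1,\infty)$ it is the continuous solution of $2\omega'(\xi)=\omega(\xi)-\omega(\xi-1)$ with $\omega(1)=(\ln2)/2,$ where $\omega'$ is the right derivative.

\begin{lemma}\label{lm:omega}
The function $\omega$ is positive and decreasing, $\int_0^\infty\omega(y)\,dy=1,$ and
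\begin{equation}\label{eq:decay}
\omega(b)\le\Big(1-\frac{b-a}2\Big)\omega(a),\qquad0\le a\le b\le a+1.
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:omega}, $\omega$ has no first zero, and so it is positive. It decreases on $[0,1].$ If it decreases on $[0,\xi],$ where $\xi\ge1,$ then $\omega(\xi-1)\ge2\omega(\xi),$ and $\omega'<0$ in a right neighborhood of $\xi.$ Hence $\omega$ decreases everywhere, and $\omega'\le-\omega/2$ on $\R_+.$ Substituting this decay rate into \eqref{eq:omega} gives
\[
\omega(\xi)\le(1-e^{-1/2})\omega(\xi-1)\le0.4\,\omega(\xi-1),\qquad\xi\ge1.
\]
Thus $\omega'\le-0.75\,\omega\le-(\ln2)\omega$ on $[1,\infty).$ In addition, $\omega(1)\le2^{a-1}\omega(a)$ for $a<1,$ because $(1+a)\ln2\le1+a\ln2\le2^a.$ So, if $b\ge1,$ then $\omega(b)/\omega(a)\le2^{-(b-a)}\le1-(b-a)/2.$ If $b<1,$ then $\omega(b)/\omega(a)=1-(b-a)/(1+b).$ This proves \eqref{eq:decay}.

Integrating \eqref{eq:omega} over $[1,\infty)$ yields $\int_1^\infty\omega(y)\,dy=\int_0^1y\,\omega(y)\,dy.$ Therefore the total integral equals $\int_0^1(1+y)\omega(y)\,dy=1.$
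\end{proof}

\begin{lemma}\label{lm:levels}
Let $p>0,$ let $U$ be uniform on $[0,1),$ and let $\lambda_j:=2p\,\omega(U+j),$ $j\in\N_0.$ Then:
\begin{enumerate}[(i)]
\item $\lambda_0>p$ and $\E\sum_j\lambda_j=2p;$
\item $\E\sum_j\lambda_jI_{\{\lambda_{j+1}\le\theta<\lambda_j\}}\le2\theta$ for $\theta\ge0;$
\item $\PR(\theta<\lambda_j\le\theta'\text{ for some }j)\le2(1-\theta/\theta')$ for $0\le\theta\le\theta'$ and $\theta'>0.$
\end{enumerate}
\end{lemma}

\begin{proof}
By scaling, assume that $2p=1.$ We use the identity $\E\sum_jf(U+j)=\int_0^\infty f(y)\,dy$ for $f\ge0.$ It implies (i).

Statement (ii) is trivial for $\theta=0$ and follows from (i) for $\theta\ge1/2.$ Otherwise $\xi:=\min\{y:\omega(y)\le\theta\}\ge1,$ and the expectation equals $\int_{\xi-1}^\xi\omega(y)\,dy=2\omega(\xi)\le2\theta.$

The probability in (iii) is at most $1\wedge l,$ where $l$ is the length of the interval $\{y:\theta<\omega(y)\le\theta'\}.$ For points $a\le b\le a+1$ of this interval, \eqref{eq:decay} gives $\theta/\theta'\le1-(b-a)/2.$ Hence $1\wedge l\le2(1-\theta/\theta').$
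\end{proof}

Now let $D\equiv d,$ and fix $x.$ A nonrandomized policy is described by its \emph{schedule} of cumulative orders $0=Y_{-1}\le Y_0\le Y_1\le\dots\ .$ Its holding/backordering cost at epoch $t$ is $L_t(Y_t),$ where $L_t(y):=L(x+y-td).$ Let $m$ be a minimizer of $L,$ and let $m_t:=(m-x+td)^+.$ Then $m_t$ is nondecreasing in $t,$ and $L_t$ is nonincreasing on $[0,m_t]$ and nondecreasing on $[m_t,\infty).$

For each $N\ge1$ choose an optimal $N$-horizon schedule $Y^N$ that does not order at the epochs $t\ge N.$ Let $Z_N:=Y^N_{N-1}$ be its total order, and let $Z_0:=0.$ These schedules can be chosen so that
\begin{equation}\label{eq:Z}
Z_{N-1}\le Z_N\le m_{N-1},\qquad N=1,2,\ldots\ .
\end{equation}
Indeed, replacing $Y^N$ with $Y^N\wedge m_{N-1}$ does not increase the cost. If after this $Z_N<Z_{N-1},$ then $Y^{N-1}$ costs no more than $Y^N$ both before epoch $N-1$ and at this epoch, and we replace $Y^N$ with $Y^{N-1}.$

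Let $g_t(z):=L_t(z\wedge m_t).$ This is the smallest holding/backordering cost at epoch $t$ when at most $z$ units have been ordered, and it is nonincreasing in $z.$ Define $F_N$ and $\psi_N$ by
\begin{equation}\label{eq:split}
V_N(x)=F_N+\sum_{t<N}g_t(Z_N),\qquad\psi_N:=(F_N-K)^+.
\end{equation}
If $Z_N=0,$ then $F_N=0,$ and otherwise $F_N\ge K.$ So $F_N=KI_{\{Z_N>0\}}+\psi_N.$

\begin{lemma}\label{lm:switch}
The sequence $\psi_N$ is nondecreasing. Let $0\le A<B,$ and let a schedule satisfy $Y_{A-1}=Z_A$ and $Y_t=\max\{Y^B_t,Z_A\}$ for $A\le t<B.$ Then $Y_{B-1}=Z_B,$ and the cost of this schedule at each epoch $A\le t<B$ equals $g_t(Z_B)+\varepsilon_t,$ where
\[
\varepsilon_t\ge0\qquad\text{and}\qquad\sum_{A\le t<B}\varepsilon_t\le K+\psi_B-\psi_A.
\]
\end{lemma}

\begin{proof}
The relations $Y_{B-1}=Z_B$ and $\varepsilon_t\ge0$ follow from \eqref{eq:Z}. Write the cost of $Y^B$ at epoch $t$ as $g_t(Z_B)+\varepsilon^B_t,$ where $\varepsilon^B_t\ge0.$ Let $H$ and $H'$ be the sums of $\varepsilon^B_t$ over $t<A$ and over $A\le t<B$ respectively. Then $F_B=H+H'.$ Let $\delta:=(Y^B_{A-1}-Z_A)^+.$

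Since $Z_A\le m_t$ for $t\ge A,$ we have $L_t(Y_t)\le L_t(Y^B_t).$ The order of $Y$ exceeds the order of $Y^B$ by at most $\delta$ at epoch $A,$ and it does not exceed it later. Therefore,
\begin{equation}\label{eq:eps}
\sum_{A\le t<B}\varepsilon_t\le C(\delta)+H'.
\end{equation}

Compare $Y^B\wedge Z_A$ with $Y^B$ on the horizon $A.$ The truncated schedule places no additional orders and buys $\delta$ fewer units. Its holding/backordering cost at epoch $t$ is larger by at most $g_t(Z_A)-g_t(Z_B).$ Indeed, this cost can increase only if $Z_A<Y^B_t$ and $Z_A<m_t,$ in which case it becomes $g_t(Z_A).$ Since the truncated schedule costs at least $V_A(x),$ we obtain $F_A\le H-\bar c\delta,$ that is,
\begin{equation}\label{eq:trunc}
\bar c\delta+H'\le F_B-F_A.
\end{equation}
In particular, $F_N$ and $\psi_N$ are nondecreasing.

If $Z_A>0,$ then $F_B-F_A=\psi_B-\psi_A,$ and the required bound follows from \eqref{eq:eps} and \eqref{eq:trunc}. If $Z_A=0,$ then $\psi_A=0,$ and $C(\delta)=C(Y^B_{A-1})\le H$ by subadditivity. So the right-hand side of \eqref{eq:eps} is at most $F_B\le K+\psi_B.$
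\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}(i)]
Fix $n$ and a random horizon $T$ with values in $\{1,\ldots,n\},$ and let $w_t:=\PR(T>t).$ We first construct a random schedule whose expected $w$-discounted cost is at most $2\E[V_T(x)].$ Let $p:=\PR(Z_T>0).$ If $p=0,$ then never ordering has this property. Otherwise take $\lambda_j$ from Lemma~\ref{lm:levels}, and set
\[
t_j:=\min\{t\in\N_0:w_t<\lambda_j\}.
\]
Then $t_j\le t$ if and only if $w_t<\lambda_j.$ The epochs $t_j$ are nondecreasing, and they eventually equal the largest possible value of $T.$ If $Z_t>0,$ then $w_{t-1}=\PR(T\ge t)\le p<\lambda_0,$ and so $t_0<t.$ Hence $Z_{t_0}=0.$

The schedule does not order before $t_0$ or after the last possible period. For $t_j\le t<t_{j+1}$ it is defined as in Lemma~\ref{lm:switch} with $A=t_j$ and $B=t_{j+1}.$ For $w_t>0$ let $B(t)$ be the smallest $t_j$ greater than $t.$ The cost at epoch $t$ equals $g_t(Z_{B(t)})+\varepsilon_t,$ where $\varepsilon_t=0$ for $t<t_0.$ We estimate the two terms separately.

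Since $w_t<\lambda_j$ for $t\ge t_j,$ Lemma~\ref{lm:switch} gives
\begin{align*}
\sum_tw_t\varepsilon_t&\le\sum_j\lambda_j(K+\psi_{t_{j+1}}-\psi_{t_j})\\
&=K\sum_j\lambda_j+\sum_{N\ge0}(\psi_{N+1}-\psi_N)\sum_j\lambda_jI_{\{\lambda_{j+1}\le w_N<\lambda_j\}}.
\end{align*}
By Lemma~\ref{lm:levels}(i, ii), the expectation of this sum is at most
\begin{equation}\label{eq:part1}
2Kp+2\sum_{N\ge0}(\psi_{N+1}-\psi_N)w_N=2\E[F_T].
\end{equation}

For $N>t,$ the event $\{B(t)\le N\}$ means that $w_N<\lambda_j\le w_t$ for some $j.$ By Lemma~\ref{lm:levels}(iii), its probability is at most $2(1-w_N/w_t)=2\PR(T\le N\,|\,T>t).$ The sequence $g_t(Z_N)$ is nonnegative and nonincreasing in $N.$ Therefore $\E[g_t(Z_{B(t)})]\le2\E[g_t(Z_T)\,|\,T>t],$ and
\begin{equation}\label{eq:part2}
\E\sum_tw_t\,g_t(Z_{B(t)})\le2\E\sum_{t<T}g_t(Z_T).
\end{equation}
In view of \eqref{eq:split}, the bounds \eqref{eq:part1} and \eqref{eq:part2} add up to $2\E[V_T(x)].$

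For a given $n$ this construction uses only finitely many schedules, whatever the law of $T$ is. Apply the minimax theorem to the matrix game in which one player chooses such a schedule $\pi,$ the other chooses $N\le n,$ and the payoff is $V^\pi_N(x)-2V_N(x).$ It provides a random schedule $\pi_n$ with $V_N^{\pi_n}(x)\le2V_N(x)$ for all $N\le n.$ Under each $\pi_n$ we have $\bar c\,\E[a_t]\le2V_{t+1}(x)$ for all $t.$ So the laws of $(a_0,a_1,\ldots)$ are tight, and they have a weak limit point. The $N$-horizon cost is a nonnegative lower semi-continuous function of the orders. Hence the limit law defines a $2$-universal policy.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}(ii)]
Fix a natural number $M.$ For large $n$ let $\X=\Z,$ $D\equiv1,$ $K=1,$ $\bar c=n^{-3},$ $h(y)=n^{-7}y^++n^{-3}y^-,$ and $x=-n^2.$ Consider the discount sequence
\[
w_t:=\begin{cases}
1/(1+(t/n)\wedge1),&t<n^2,\\
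\omega(1+t/n^3),&n^2\le t<Mn^3,\\
0,&t\ge Mn^3,
\end{cases}
\]
and its random horizon $T.$ Let $\Omega(y):=\int_0^y\omega(\xi)\,d\xi.$ Never ordering if $N\le n,$ and ordering $n^2+N$ units at once otherwise, gives
\[
V_N(x)\le(N/n)\wedge1+N/n^3+o(1)
\]
as $n\to\infty,$ uniformly in $N\le Mn^3.$ Thus $\limsup_n\E[V_T(x)]\le\Omega(1+M)\le1.$ By \eqref{eq:allw}, the existence of a $\rho$-universal policy implies $v_w(x)\le\rho\E[V_T(x)].$ Since $\Omega(M)\to1$ as $M\to\infty,$ it suffices to prove that
\begin{equation}\label{eq:goal}
\liminf_{n\to\infty}v_w(x)\ge1+\Omega(M).
\end{equation}

Take $w$-optimal schedules along a subsequence on which $v_w(x)$ converges to a finite limit. Since $w_t\ge\omega(1+M)$ for $t<Mn^3,$ their undiscounted costs before epoch $Mn^3$ are bounded. So these schedules place $O(1)$ orders before this epoch, with the total size $O(n^3).$ A backlog of at least $n^2$ units costs at least $1/n$ per period. Hence the first order is placed at an epoch $t^*=O(n).$ For the same reason, if the first $j$ orders have the total size $Q_j<Mn^3-n^2,$ then for large $n$ the next order is placed before epoch $Q_j+n^2.$

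Pass to a further subsequence on which the number of orders is constant, $(t^*/n)\wedge1\to s,$ and $Q_j/n^3\to y_j.$ Then there is a first index $k$ with $y_k\ge M.$ Counting the backordering costs before $t^*$ and the costs of the first $k$ orders, we get
\begin{equation}\label{eq:limit}
\lim v_w(x)\ge\Omega(s)+\frac{1+y_1}{1+s}+\sum_{j=1}^{k-1}\omega(1+y_j)(1+y_{j+1}-y_j).
\end{equation}
The function $\Omega$ is concave. It has the supergradients $1/(1+s)$ at $s$ and $\omega(1+y_j)$ at $1+y_j.$ Moreover, $\Omega(1+y_j)=\Omega(y_j)+2\omega(1+y_j)$ by \eqref{eq:omega}. Therefore,
\begin{align*}
\Omega(y_1)&\le\Omega(s)+\frac{y_1-s}{1+s}=\Omega(s)+\frac{1+y_1}{1+s}-1,\\
\Omega(y_{j+1})&\le\Omega(y_j)+\omega(1+y_j)(1+y_{j+1}-y_j).
\end{align*}
So the right-hand side of \eqref{eq:limit} is at least $1+\Omega(y_k)\ge1+\Omega(M),$ which proves \eqref{eq:goal}.
\end{proof}

\begin{remark}
We do not know whether Theorem~\ref{thm:two}(i) holds for random demand. The proof of Lemma~\ref{lm:switch} truncates one optimal schedule at the total order of another, and for random demand this total is not known in advance. In that case Theorems~\ref{thm:main} and~\ref{thm:two}(ii) place the best factor for the costs \eqref{eq:affine} in the interval $[2,e].$
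\end{remark}

\end{document}
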